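\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{claim}{Claim}

\begin{document}

\title{Monotonicity and Strict Descent in the Sequential SDP Verification of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semidefinite programming (SDP) bounds the worst-case output of a ReLU network, and disjunctive cuts can tighten the bound. The main theorem of Ma and Sojoudi states that their cutting scheme gives valid, nonincreasing bounds, and that the decrease is strict under either of two conditions. We prove the first assertion in a few lines. We do not prove the theorem at its intended full strength, because the second assertion is false. On a network with two inputs and four neurons, both conditions hold, a violated cut is added, and the bound stays unchanged although the relaxation gap is positive. In its place, we determine exactly when a direction can lower the bound. We also show that one sweep of convexification over the inputs, with $Q$ division points each, leaves a gap of order $1/Q$.
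\end{abstract}

\begin{IEEEkeywords}
neural network verification, semidefinite programming, disjunctive cuts, counterexample
\end{IEEEkeywords}

\section{Introduction}

Certifying a ReLU network amounts to maximizing a non-convex function over a set of perturbed inputs. Linear \cite{wong} and semidefinite \cite{raghu} relaxations give tractable upper bounds, but even the latter can be loose \cite{zhang}. Remedies include partitioning the input set \cite{anderson} and passing to an exact completely positive formulation \cite{brown}. Ma and Sojoudi \cite{ma} instead add the secant cuts of Saxena, Bonami and Lee \cite{saxena} in successive rounds. Their main result \cite[Theorem~2]{ma} asserts monotonicity of the bounds, which they derive from Balas's description of disjunctive cuts \cite{balas}, and strict descent, for which they use the facial structure of spectrahedra. We know of no other proof or correction of this result.

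This paper makes three contributions:
\begin{itemize}
\item A direct proof of monotonicity that uses no external theorem, together with an exact criterion for strict descent (Theorem~\ref{thm:chain});
\item A counterexample to both conditions for strict descent in \cite{ma}, showing that the full statement has no proof (Theorem~\ref{thm:counter});
\item Correct versions of the idea that fine partitions force progress (Proposition~\ref{prop:direction} and Theorem~\ref{thm:sweep}).
\end{itemize}

The counterexample is built on the gap between $2$ and $2\sqrt2$ in the CHSH inequality \cite{chsh,tsirelson}. The weakness of cutting only one optimizer is familiar in integer programming, where Owen and Mehrotra \cite{owen} cut at all near-optimal vertices. Theorem~\ref{thm:sweep} is a quantitative form, for networks, of the sequential convexification of \cite{balas,saxena}.

\subsection{Notations}

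Inequalities and absolute values of arrays are entrywise. We write $e_j$ for a coordinate vector and $\mathbf 1$ for the all-ones vector. A \emph{lifted point} $\chi=(\tilde x,\tilde X)$ consists of a vector and a symmetric matrix, and is also regarded as one long vector. Put
\[
\Sigma(\chi)=\tilde X-\tilde x\tilde x^\top,\qquad
\Xi(\chi)=\begin{bmatrix}1&\tilde x^\top\\ \tilde x&\tilde X\end{bmatrix}.
\]
For a polynomial of degree at most two, $\E[\cdot]$ replaces its linear and quadratic monomials by the matching entries of $\tilde x$ and $\tilde X$. The result is affine in $\chi$. When $\Sigma\succeq0$, it is the expectation under any random vector with mean $\tilde x$ and covariance $\Sigma$.

\section{Problem Statement}

The network maps $x=x^{[0]}\in\mathbb R^{n_0}$ to $z=x^{[K]}$ through
\[
x^{[k]}=\relu(W^{[k-1]}x^{[k-1]}+\theta^{[k-1]}),\quad 1\le k\le K.
\]
In \cite{ma}, the biases $\theta^{[k]}$ are absorbed into the activations. This adds constant coordinates of zero variance and affects no argument below. Given $c$ and $\mathcal X=\{x:\|x-\bar x\|_\infty\le\epsilon\}$, let $f^*$ be the maximum of $c^\top z$ over $x\in\mathcal X$. The network is safe if $f^*\le0$.

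\subsection{SDP Relaxation}

Lift the vector $(x^{[0]},\dots,x^{[K]})$, and let $\tilde x[k]$ be the block of $\tilde x$ for layer $k$. The feasible set $\F_0$ of the relaxation in \cite{raghu,ma} is defined by $\Sigma\succeq0$, $\tilde x[0]\in\mathcal X$, and
\begin{gather}
\E[a]\ge0,\quad \E[a-y]\ge0,\quad \E[a(a-y)]=0,\label{eq:relu}\\
\E[(a-l_a)(a-u_a)]\le0.\label{eq:box}
\end{gather}
In \eqref{eq:relu}, $a$ is any neuron and $y$ is its preactivation. In \eqref{eq:box}, $a$ is an input, with the bounds given by $\mathcal X$, or a hidden neuron with valid bounds $l_a,u_a$. Let $\hat f^*$ be the maximum of $c^\top\tilde x[K]$ over $\F_0$.

By \eqref{eq:relu} and the Cauchy--Schwarz inequality,
\begin{equation}
\E[a^2]\le\E[y^2]\quad\text{on }\F_0.\label{eq:second}
\end{equation}
This bounds the second moments layer by layer, so $\F_0$ is compact. The lift of a forward pass from $\mathcal X$ is called an \emph{exact point}. Exact points lie in $\F_0$ and have $\Sigma=0$.

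\section{Non-Convex Cuts}

\subsection{Secant Approximation}

Fix a direction $\phi$, and let $[l,u]$ be the range of $t=\phi^\top\tilde x$ on $\F_0$. Divide it by points $l=\xi_0\le\dots\le\xi_{Q+1}=u$ into pieces of length $h=(u-l)/(Q+1)$. For $0\le q\le Q$, the polyhedron $\Gamma_q(\phi)=\{\chi:D_q\chi\ge d_q\}$ is given by
\begin{equation}
\xi_q\le t\le\xi_{q+1},\quad
\phi^\top\tilde X\phi\le(\xi_q+\xi_{q+1})t-\xi_q\xi_{q+1}.\label{eq:secant}
\end{equation}
Let $\Gamma(\phi)$ be the union of these polyhedra. The last inequality reads $\phi^\top\Sigma\phi\le(t-\xi_q)(\xi_{q+1}-t)$. Hence, for $\chi\in\F_0$,
\begin{equation}
\phi^\top\Sigma\phi=0\ \Rightarrow\ \chi\in\Gamma(\phi)\ \Rightarrow\ \phi^\top\Sigma\phi\le h^2/4.\label{eq:sandwich}
\end{equation}

\subsection{Constructing Valid Cuts}

Given a \emph{base system} $A\chi\ge b$ and a candidate $\chi^*$, the cut generating linear program (CGLP) minimizes $\alpha^\top\chi^*-\beta$ subject to
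\begin{equation}
A^\top\mu^q+D_q^\top\nu^q=\alpha,\qquad b^\top\mu^q+d_q^\top\nu^q\ge\beta\label{eq:cglp}
\end{equation}
and $\mu^q,\nu^q\ge0$ for every $q$. A positively weighted sum of the multipliers is normalized to one. Each feasible solution gives a \emph{cut from $\phi$}, namely $\alpha^\top\chi\ge\beta$.

To cover both meanings of ``$Q\to\infty$'', we allow $Q=\infty$ as well as large finite $Q$. For $Q=\infty$, put $h=0$ and $\Gamma(\phi)=\{\chi:l\le t\le u,\ \phi^\top\Sigma\phi\le0\}$. A cut is then any linear inequality valid on $\Gamma(\phi)\cap\{A\chi\ge b\}$. The CGLP counts as negative if $\chi^*$ violates some cut, and in that case it returns one.

\begin{lemma}\label{lem:survive}
If $\chi\in\F_0$ satisfies the base system and $\phi^\top\Sigma(\chi)\phi=0$, then $\chi$ satisfies every cut from $\phi$.
\end{lemma}
\begin{proof}
By \eqref{eq:sandwich}, $\chi\in\Gamma(\phi)$, which settles $Q=\infty$. Otherwise $\chi\in\Gamma_q(\phi)$ for some $q$, and
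\[
\alpha^\top\chi=(\mu^q)^\top A\chi+(\nu^q)^\top D_q\chi\ge b^\top\mu^q+d_q^\top\nu^q\ge\beta.\qedhere
\]
\end{proof}

\section{Sequential Construction of Valid Cuts}

\subsection{The Algorithm and the Claim}\label{sec:alg}

Algorithm~1 of \cite{ma} starts from a maximizer $\chi_0$ of $c^\top\tilde x[K]$ over $\F_0$. Iteration $i\ge1$ has three steps:
\begin{enumerate}
\item Diagonalize $\Sigma(\chi_{i-1})$. For each eigenvector whose eigenvalue exceeds a threshold $\gamma$, solve the CGLP at $\chi_{i-1}$.
\item Form $\F_i$ by adding to $\F_{i-1}$ the cuts of those CGLPs whose value is negative.
\item Take a maximizer $\chi_i$ over $\F_i$.
\end{enumerate}
Write $v_i$ for the maximum over $\F_i$ and $\mathcal O_i$ for the set of maximizers. Let $\hat c$ be $c$ padded with leading zeros.

\begin{claim}[{\cite[Theorem 2]{ma}}]
For $i\ge2$,
\begin{equation}
f^*\le v_i\le v_{i-1}\le\hat f^*.\label{eq:chain}
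\end{equation}
Moreover, $v_i<v_{i-1}$ if some CGLP of iteration $i$ is negative and either (a) $\Xi(\chi_{i-1})\hat c=0$ or (b) $Q\to\infty$.
\end{claim}

Three details of \cite{ma} need interpretation.

\emph{Base system.} There, $A\chi\ge b$ is said to represent the SDP constraints, one of which is not linear. We assume only that it contains the affine constraints defining $\F_0$, and that in iteration $i$ all its rows hold on $\F_{i-1}$. It may thus include earlier cuts and linear consequences of $\Sigma\succeq0$.

\emph{Sign.} The printed algorithm diagonalizes $-\Sigma$. For $\gamma\ge0$, it therefore selects no direction and solves no CGLP. The Claim then holds trivially, with $v_i=\hat f^*$ and a hypothesis that is never met. The intended matrix is $\Sigma$, as in \cite{saxena}.

\emph{Multipliers.} The equality in \eqref{eq:cglp} is printed as ``$\le$'', which is the form for nonnegative variables. With that form, Lemma~\ref{lem:survive} holds for $\chi\ge0$ by the same proof. Theorem~\ref{thm:chain} then holds whenever the inputs in $\mathcal X$ are nonnegative.

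Section~\ref{sec:printed} checks the counterexample against the printed forms as well.

\subsection{Monotonicity}

\begin{theorem}\label{thm:chain}
The inequalities \eqref{eq:chain} hold for every $i\ge1$. The middle one is strict if and only if $\F_i\cap\mathcal O_{i-1}=\emptyset$. In particular, it is strict, for any $Q$, if $\chi_{i-1}$ is the only maximizer over $\F_{i-1}$ and some CGLP of iteration $i$ is negative.
\end{theorem}
\begin{proof}
Exact points have $\Sigma=0$, so by Lemma~\ref{lem:survive} and induction they lie in every $\F_i$. Since $\F_i\subseteq\F_{i-1}\subseteq\F_0$, this gives \eqref{eq:chain}. The maximum over the compact set $\F_i$ is attained, so it equals $v_{i-1}$ exactly when $\F_i$ meets $\mathcal O_{i-1}$. A negative CGLP removes $\chi_{i-1}$.
\end{proof}

The nesting argument is that of \cite{ma}, with Lemma~\ref{lem:survive} replacing the appeal to \cite{balas}.

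\section{Deficiency of the Conditions for Strict Descent}

Let $\rho=1/10$, $\bar x=(2,2)$, $\epsilon=\sqrt2$ and $s=x-\bar x$. Consider the one-layer network $z=\relu(y)$ with
\begin{equation}
\begin{aligned}
y&=\rho\,(s_1+s_2,\ s_1-s_2,\ s_1+2,\ s_2+2),\\
c&=(1,1,-1,0).
\end{aligned}\label{eq:net}
\end{equation}
Here \eqref{eq:box} says that $\E[s_1^2]\le2$ and $\E[s_2^2]\le2$.

\subsection{A Disk of Optimizers}

Define the affine map
\[
T(s)=(x_1,\ x_2,\ \rho+y_1/2,\ \rho+y_2/2,\ y_3,\ y_4),
\]
and let $L$ be its linear part. For $m\in\mathbb R^2$ with $\|m\|_2^2\le2$, take a random $s$ with mean $m$ and $\E[ss^\top]=2I$. Let $\chi(m)$ consist of the first and second moments of $(x,z)=T(s)$. Then $\chi(m)$ is affine in $m$, and
\begin{equation}
\Sigma(\chi(m))=L(2I-mm^\top)L^\top.\label{eq:cov}
\end{equation}

\begin{lemma}\label{lem:disk}
For \eqref{eq:net}, $f^*=\rho(\sqrt2-2)<0=\hat f^*$. Every $\chi(m)$ lies in $\mathcal O_0$ and satisfies $\Xi(\chi(m))\hat c=0$.
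\end{lemma}
\begin{proof}
A forward pass has $z_1+z_2=\rho(s_1+\|s\|_\infty)$ and $z_3=\rho(s_1+2)$. This gives $f^*$.

Put $\eta_j=2z_j-y_j$. On $\F_0$, \eqref{eq:relu} gives $\E[\eta_j^2]=\E[y_j^2]$ and $\E[z_3]\ge\E[y_3]$. Therefore
\begin{align*}
\E[c^\top z]+2\rho&\le\tfrac12\E[\eta_1+\eta_2]
\le\big(\tfrac12\E[y_1^2+y_2^2]\big)^{1/2}\\
&=\rho\big(\E[s_1^2+s_2^2]\big)^{1/2}\le2\rho.
\end{align*}
Thus $\hat f^*\le0$.

At $\chi(m)$, the input constraints hold by construction. For $j=1,2$, we have $\E[y_j^2]=4\rho^2$. Hence $\E[\rho\pm y_j/2]\ge0$ and $\E[\rho^2-y_j^2/4]=0$, which is \eqref{eq:relu}. For $j=3,4$, we have $z_j=y_j$ and $\E[y_j]>0$. So $\chi(m)\in\F_0$. Finally, $c^\top z$ vanishes identically on the range of $T$. The objective value is therefore zero, and so is every entry of $\Xi\hat c$.
\end{proof}

Set $p=(1,1)$ and $p'=(1,-1)$, and define
\begin{align*}
\phi&=Lp'=(1,-1,0,\rho,\rho,-\rho),\\
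\psi&=Lp=(1,1,\rho,0,\rho,\rho).
\end{align*}
By \eqref{eq:cov} and inspection,
\begin{equation}
\Sigma(\chi(\pm p))=\phi\phi^\top,\quad
\Sigma(\chi(\pm p'))=\psi\psi^\top,\quad
\phi^\top\psi=0.\label{eq:orth}
\end{equation}

\begin{lemma}\label{lem:negative}
Let $2\le Q\le\infty$ and $\tau=\pm1$. The CGLP for $\phi$ at $\chi(\tau p)$ is negative.
\end{lemma}
\begin{proof}
Consider the following affine functions of $\chi$:
\begin{align*}
r&=\phi^\top\tilde X\phi,\\
t&=\phi^\top\tilde x=\E[s_1-s_2+\rho(z_2+z_3-z_4)],\\
g&=\E[2\sqrt2-\tau(s_1+s_2)+\rho(z_2+z_3+z_4)].
\end{align*}
The inequalities $g\pm t\ge0$ are nonnegative combinations of the base rows $\sqrt2\pm\E[s_j]\ge0$ and $\E[z_j]\ge0$.

On $\F_0$, \eqref{eq:second} gives $0\le\E[z_j]\le\rho(2+\sqrt2)<0.4$, so $|t|\le2\sqrt2+0.12<3$. Hence $[l,u]\subseteq[-3,3]$ and $h\le2$. For each $q$, the inequalities \eqref{eq:secant} and $g\pm t\ge0$ thus imply
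\begin{equation}
r\le t^2+h^2/4\le3g+1.\label{eq:cut}
\end{equation}
The same holds on $\Gamma(\phi)\cap\{A\chi\ge b\}$ when $Q=\infty$. At $\chi(\tau p)$, however,
\[
r\ge\|\phi\|_2^4>4,\qquad g\le2\sqrt2-2+0.12<1.
\]
So this point violates $r\le3g+1$, which settles $Q=\infty$.

For finite $Q$, we need multipliers. The affine Farkas lemma states that an affine function which is nonnegative on a nonempty polyhedron is a nonnegative combination of the constraint slacks plus a nonnegative constant. For each $q$, apply it to $3g+1-r$ on the nonempty polyhedron that \eqref{eq:secant} and $g\pm t\ge0$ define in the three variables $(r,t,g)$. Substituting back gives a solution of \eqref{eq:cglp} with $\alpha^\top\chi-\beta=3g+1-r$. Since $\alpha\ne0$, the multipliers are not all zero, and a positive rescaling normalizes them.
\end{proof}

\subsection{The Counterexample}

\begin{theorem}\label{thm:counter}
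Let $2\le Q\le\infty$ and $0\le\gamma\le2$. Whichever optimal cuts the CGLPs return, the algorithm has a run on \eqref{eq:net} in which the CGLP of iteration $2$ is negative, $\Xi(\chi_1)\hat c=0$, and
\[
f^*<v_2=v_1.
\]
Hence conditions (a) and (b) do not imply strict descent, even together.
\end{theorem}
\begin{proof}
Start from $\chi_0=\chi(p)$. By \eqref{eq:orth}, the only direction selected is $\phi$, with eigenvalue $2.03$. Rescaling $\phi$ does not change $\Gamma(\phi)$. By Lemma~\ref{lem:negative}, a cut violated by $\chi(p)$ is added.

By \eqref{eq:orth} and Lemma~\ref{lem:survive}, this cut holds at $\chi(\pm p')$, and so at their midpoint $\chi(0)$. But $\chi(0)$ is also the midpoint of $\chi(\pm p)$, so the cut holds at $\chi(-p)$. Thus $v_1=0$, and we may take $\chi_1=\chi(-p)$. Lemma~\ref{lem:disk} gives $\Xi(\chi_1)\hat c=0$.

Iteration $2$ again selects only $\phi$, and its CGLP is negative by Lemma~\ref{lem:negative}. The point $\chi(p')\in\F_1$ survives by Lemma~\ref{lem:survive}, so $v_2=0$.
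\end{proof}

This run chooses among tied optimizers, as any counterexample must by Theorem~\ref{thm:chain}. If earlier cuts are left out of the base system, as they are in \cite{ma}, then no choice of optimizers lowers the bound.

\begin{proposition}\label{prop:stall}
Suppose that the cuts satisfy \eqref{eq:cglp} and that every base system holds on $\F_0$. Then every run on \eqref{eq:net} has $v_i=\hat f^*>f^*$ for all $i$, whatever directions and values of $Q$ are used.
\end{proposition}
\begin{proof}
Given any direction $\zeta$, choose $m$ with $\|m\|_2^2=2$ such that $L^\top\zeta$ is a multiple of $m$. By \eqref{eq:cov}, $\zeta^\top\Sigma(\chi(\pm m))\zeta=0$. By Lemma~\ref{lem:survive}, every cut from $\zeta$ holds at $\chi(\pm m)$, and hence at $\chi(0)$. So $\chi(0)$ is never removed.
\end{proof}

In this setting, the asymptotic exactness asserted in \cite[Lemma~2]{ma} also fails. The failure can cost a certificate. With $y_3=\rho(s_1+3/2)$, the same proofs give $f^*=\rho(\sqrt2-3/2)<0$ and $v_i=\rho/2>0$ for all $i$.

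\subsection{The Printed Conventions}\label{sec:printed}

Theorem~\ref{thm:counter} remains true with ``$\le$'' in \eqref{eq:cglp}. The CGLP only gains feasible points, so Lemma~\ref{lem:negative} persists. To apply Lemma~\ref{lem:survive}, it suffices to check that $\chi(m)\ge0$ when $\|m\|_\infty\le1$. Each coordinate of $T(s)$ is a positive multiple of $2+s_1$, $2+s_2$ or $2+s_1\pm s_2$. These four functions have nonnegative means. The expected product of two distinct ones is a positive multiple of one of
\[
2+m_1+m_2,\quad 3+2m_1\pm m_2,\quad 3+m_1+2m_2,\quad 1+m_1,
\]
all of which are nonnegative.

The theorem also remains true with the printed matrix $-\Sigma$ if we set $\gamma=-3$, so that directions are selected. The additional directions lie in the kernel of $\Sigma(\chi_{i-1})$, and by Lemma~\ref{lem:survive} they produce no violated cut.

\section{Restoring Strict Descent}

\subsection{A Single Direction}

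A fine partition helps exactly when the direction has positive variance at \emph{every} optimizer.

\begin{proposition}\label{prop:direction}
For any network and direction $\phi$, let $\lambda$ be the minimum of $\phi^\top\Sigma\phi$ over $\mathcal O_{i-1}$. If $\lambda=0$, adding cuts from $\phi$ to $\F_{i-1}$ leaves the bound unchanged, for every $Q$. If $\lambda>0$ and $Q+1>(u-l)/(2\sqrt\lambda)$, then $c^\top\tilde x[K]\le v$ is valid on $\F_{i-1}\cap\Gamma(\phi)$ for some $v<v_{i-1}$.
\end{proposition}
\begin{proof}
The minimum is attained, so the first case is Lemma~\ref{lem:survive}. In the second case, $h^2/4<\lambda$. By \eqref{eq:sandwich}, the compact set $\F_{i-1}\cap\Gamma(\phi)$ contains the exact points and misses $\mathcal O_{i-1}$. Take $v$ to be the maximum over this set.
\end{proof}

\subsection{A Sweep Over the Inputs}

For \eqref{eq:net}, every direction initially has $\lambda=0$, so later cuts must build on earlier ones. The following modified scheme does this. Start from $\G_0=\F_i$ for any $i\ge0$, and put
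\[
\G_j=\conv\big(\G_{j-1}\cap\Gamma(e_j)\big),\qquad 1\le j\le n_0.
\]
Step $j$ imposes all linear inequalities valid for the disjunction on input $j$. Each $\G_j$ is a compact convex subset of $\F_0$. Define
\[
M_k=|W^{[k-1]}|\cdots|W^{[0]}|,\qquad \omega=\tfrac K2M_K^\top|c|.
\]
Let $\sigma_j=\sqrt{\Sigma_{jj}}$, and let $\sigma[k]$ be the block of $\sigma$ for layer $k$. The one-neuron estimate in the next proof is an algebraic form of the geometric picture in \cite{raghu,zhang}.

\begin{lemma}\label{lem:round}
On $\F_0$, $c^\top\tilde x[K]\le f^*+\omega^\top\sigma[0]$.
\end{lemma}
\begin{proof}
Let a neuron and its preactivation have means $\bar a,\bar y$ and standard deviations $\sigma_a,\sigma_y$. By \eqref{eq:relu},
\[
0\le\bar a(\bar a-\bar y)=\cov(a,y)-\sigma_a^2\le\sigma_a(\sigma_y-\sigma_a)\le\sigma_y^2/4.
\]
Thus $\sigma_a\le\sigma_y$ and
\[
0\le\bar a-\relu(\bar y)=\min\{\bar a,\bar a-\bar y\}\le\sigma_y/2.
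\]
The preactivations of layer $k$ have standard deviations at most $|W^{[k-1]}|\sigma[k-1]$, and hence, by induction, at most $M_k\sigma[0]$.

Run the network on the input $\tilde x[0]\in\mathcal X$, and let $\Delta_k=|\tilde x[k]-x^{[k]}|$. Then $\Delta_0=0$, and since $\relu$ is $1$-Lipschitz,
\[
\Delta_k\le|W^{[k-1]}|\Delta_{k-1}+\tfrac12M_k\sigma[0].
\]
So $\Delta_K\le\frac K2M_K\sigma[0]$. The result follows from $c^\top x^{[K]}\le f^*$.
\end{proof}

\begin{theorem}\label{thm:sweep}
For every network,
\[
f^*\le\max_{\G_{n_0}}c^\top\tilde x[K]\le f^*+\frac{\epsilon\,\omega^\top\mathbf 1}{Q+1}.
\]
In particular, if $v_i>f^*$, the sweep strictly lowers the bound once $Q+1>\epsilon\,\omega^\top\mathbf 1/(v_i-f^*)$. It is exact for $Q=\infty$.
\end{theorem}
\begin{proof}
Exact points lie in every $\G_j$ by \eqref{eq:sandwich}, which gives the first inequality. Put $\delta=\epsilon/(Q+1)$. We show by induction that, on $\G_j$,
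\[
c^\top\tilde x[K]-\sum_{j<k\le n_0}\omega_k\sigma_k\le f^*+\delta\sum_{k\le j}\omega_k.
\]
The case $j=0$ is Lemma~\ref{lem:round}. On $\G_{j-1}\cap\Gamma(e_j)$, \eqref{eq:sandwich} gives $\sigma_j\le h/2\le\delta$, so there the inequality for $j$ follows from that for $j-1$. Each $\sigma_k=(\tilde X_{kk}-\tilde x_k^2)^{1/2}$ is concave on $\F_0$. The left side is therefore convex, and the inequality passes to the convex hull $\G_j$. Now take $j=n_0$.
\end{proof}

We make no claim of efficiency: the direct description of $\G_{n_0}$ uses $(Q+1)^{n_0}$ copies of $\G_0$.

\section{Geometric Analysis}

The disk $\{\chi(m)\}$ shows where the argument of \cite{ma} breaks. Under condition (a), that argument concludes that the optimal face is a single point. Yet (a) only says that $c^\top z$ has mean and variance zero, and this holds on the whole disk. In particular, (a) can hold only when $v_{i-1}=0$, that is, when safety is already certified.

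Under condition (b), the argument takes the null space of $\Xi$ to be constant on the optimal face, and takes a cut to lower the rank. The null space need only be constant on the relative interior. The successive optimizers $\chi(p)$ and $\chi(-p)$ have different null spaces, and $\Xi$ has rank two at both. The cuts from $\phi$ remove both points, but leave the diameter joining $\chi(p')$ to $\chi(-p')$ intact.

\section{Conclusion}

The bounds of the sequential SDP method are valid and monotone because a cut never removes a feasible point with zero variance in its direction. The same fact defeats both conditions for strict descent in \cite{ma}. Strict descent does hold when a unique optimizer is cut off. Whenever the gap is positive, it also holds after a sufficiently fine sweep of convexification over the inputs.

\end{document}
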